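\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bxh}{\hat{\boldsymbol{x}}}
\newcommand{\Xh}{\hat{\mathcal X}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dadd}{\Delta_{\rm add}}
\newcommand{\Dgen}{\Delta_{\rm gen}}

\begin{document}
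\title{The Price of Universality in Successive Refinement\\
of Individual Sequences with Many Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav recently showed that a Lempel--Ziv (LZ) random code, chosen without
knowledge of the source or the distortion constraints, attains the two-stage
successive-refinement region of an individual sequence of length $n$ within
$o(n)$ bits. We determine how many stages a universal code can support, and at
what cost. The source and reproduction alphabets have fixed sizes $K,J\ge2$,
universal codes are prefix-free at each stage, and the benchmark is covering
the $\ell$-block type class of the sequence with the constraints known. For $r$
stages, $\log_JK\le r\le n$, and additive distortion measures, the least
worst-case excess length is $\Theta(\Lambda+r\log(2n/r))$ bits, where $2^\Lambda$
is the number of source block types. For measures that are arbitrary functions
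of the first-order joint type, it is $\Theta(\Lambda+r\log n)$. For additive
measures, fixed $\ell$ and $n^{1-c_0}\le r=o(n)$, with $c_0>0$ a small constant,
it is asymptotic to $\frac\kappa2r\log(n/r)$, where $\kappa=K(J-1)-1$ if $K\ge3$
and $\kappa=J-1$ if $K=2$. We also prove that, for $\ell=o(\log n)$, the LZ
ensemble loses $o(n)$ bits at every fixed $r$, but that its loss is linear once
$r$ exceeds a constant multiple of $\log n$. Allowing a stage to point to an
earlier codeword restores the $o(n)$ loss, for additive measures and the same
$\ell$, for all $r=o(n)$. No universal code has a larger range of $r$.
\end{abstract}

\section{Introduction}

A progressive description of a sequence is a bit string that may be cut at
several places, so that each initial segment yields a reconstruction meeting
its own distortion constraint. Suppose that the decoder has to be fixed before
anything is known about the sequence or the constraints. We ask how many bits
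this costs, and how many stages can be supported before the cost becomes
proportional to the length $n$ of the sequence.

Merhav \cite{M26} recently treated two stages. He draws first-stage codewords
with probability proportional to $2^{-LZ(\bxh)}$, where $LZ$ is the LZ78
codelength \cite{ZL78}, and second-stage codewords from a conditional version
of this law. His main result (Theorem~5 there, with the converse in Theorem~2)
is that this one ensemble attains, within $o(n)$ bits, the rate region
associated with the $\ell$-block type of the sequence. He outlines an extension
to a fixed number of stages without proof.

We let the number $r$ of stages grow with $n$ and find the optimal loss. Let the
source and reproduction alphabets have fixed sizes $K$ and $J$, and let
$2^\Lambda$ be the number of $\ell$-block source types. Theorem~\ref{thm:main}
shows that, for $\log_JK\le r\le n$, the least worst-case loss of a prefix-free
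universal decoder is
\[
\Theta\Big(\Lambda+r\log\frac{2n}r\Big)\ \text{ for additive measures},\qquad
\Theta(\Lambda+r\log n)\ \text{ for the measures of \cite{M26}.}
\]
The latter are arbitrary functions of the first-order joint type. For additive
measures, fixed $\ell$ and $n^{1-c_0}\le r=o(n)$, where $c_0=c_0(K,J)>0$, the
loss is
\begin{equation}\label{eq:kappa}
(1+o(1))\,\frac\kappa2\,r\log\frac nr,\qquad
\kappa=\begin{cases}K(J-1)-1,&K\ge3,\\ J-1,&K=2.\end{cases}
\end{equation}
The upper bounds are attained by a single decoder that depends only on $n$ and
the alphabets. They hold for every sequence and at all stages at once, with no
relaxation of the distortion levels.

There are two difficulties. The first concerns achievability. A fresh
conditional LZ codeword can waste order $n/\log n$ bits, and even describing a
constraint takes order $\log n$ bits. Neither can be afforded at every stage
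when $r$ is close to $n$. We show that only a few reconstructions need to be
transmitted. Each of the others can be replaced by an earlier one, corrected on
a small set of positions that is common to all stages.

The second concerns the lower bound. The decoder need not learn the
constraints, because a little extra rate buys reconstructions that meet many
constraints at once. We have to measure how much rate this takes. We do so by
writing entropy as a positive mixture of minimum expected distortions.

\subsection{Related work}

\emph{Universal lossy compression.} Two-part codes, which name a codebook and
then a codeword, are classical \cite{CEG96}. Mahmood and Wagner
\cite{MW21,MW22} and Merhav \cite{M22} study one stage with a distortion measure
unknown to the decoder. In particular, \cite{MW21} obtains an $O(\log n)$ loss
against the best informed code by reducing to polynomially many measures, and
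one of its schemes corrects the reconstruction afterwards.
Theorem~\ref{thm:cov} below is a multistage version of the two-part approach.

\emph{Individual sequences.} This approach is due to Ziv and Lempel
\cite{ZL78,Z80}. The LZ ensemble for one stage was introduced in \cite{M23}, and
two stages with finite-state encoders were studied in \cite{M25}. Conditional LZ
coding comes from \cite{Z85,UK03}.

\emph{Successive refinement.} The memoryless theory is in \cite{EC91,R94}, and
finite-length refinements are in \cite{ZTM16,KT17}. Effros \cite{E01} develops
multiresolution codes that are universal over classes of probabilistic sources.
No, Ingber and Weissman \cite{NIW15} let the number of layers grow with $n$ in
order to reduce encoding complexity. We know of no earlier determination of the
price of unknown distortion constraints as the number of stages grows.

\subsection{The role of Lempel--Ziv complexity}

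The LZ ensemble is explicit and refers to no type or block length, so it is
worth knowing how far it goes. For $\ell=o(\log n)$, we prove that it loses
$o(n)$ bits at every fixed $r$, as anticipated in \cite{M26}
(Theorem~\ref{thm:lz}). It loses at least $n$ bits once $r$ exceeds a constant
multiple of $\log n$ (Proposition~\ref{prop:fail}). With pointers added, and for
the same $\ell$, it loses $o(n)$ bits for all $r=o(n)$ under additive measures,
and for all $r=o(n/\log n)$ under general ones (Theorem~\ref{thm:lzp}). Both
ranges of $r$ are the largest possible.

\subsection{Relation to the two-stage theorem of \cite{M26}}

Our benchmark contains the region of \cite{M26} up to $O(\log n)$ bits
(Proposition~\ref{prop:types}), so the bounds can be compared at $r=2$. The
bound of \cite{M26} includes a term $n/\ell$. Ours is $\Lambda+O(\log n)$. This
is $O(\log n)$ for fixed $\ell$, and $O(n^{1/4}\log n)$ for the logarithmic
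$\ell$ chosen in \cite[Proposition~1]{M26}. The decoder that achieves this is
not LZ-based. For LZ-based decoders we claim an $o(n)$ loss only when
$\ell=o(\log n)$, since Ziv's inequality carries an error term of order
$n\ell/\log n$ (Lemma~\ref{lem:ziv}; see also \cite[eq.~(26)]{M23}).

\subsection{Outline}

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:types} proves a
converse and a direct theorem by covering type classes. Section~\ref{sec:lz}
analyzes the LZ ensemble and introduces pointers. Section~\ref{sec:price} gives
the main theorem, and Section~\ref{sec:sum} concludes. The two longer
lower-bound proofs are in the appendices.

\section{Formulation and Notation Conventions}\label{sec:setup}

The source alphabet $\calX$ has $K\ge2$ letters, the reproduction alphabet $\Xh$
has $J\ge2$ letters, and $q=KJ$. Stages with smaller alphabets are included by
forbidding or duplicating letters. The positive constants $c,C$ may change from
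line to line. They depend only on $K$ and $J$, as do all implied constants, and
$n$ is assumed to exceed such a constant. We write $\log$ for $\log_2$ and $[r]$
for $\{1,\dots,r\}$. Inner products and norms of vectors and matrices are
Euclidean. Inequalities between matrices, and addition of a scalar to a vector,
are entrywise.

Let $\ell$ divide $n$ and put $m=n/\ell$. The \emph{block type} of a sequence, or
of a tuple of sequences, is the empirical distribution of its $m$ consecutive
$\ell$-blocks. The type class $\calT_\ell(\bx)$ is the orbit of $\bx$ under
permutations of the blocks. There are $2^\Lambda$ classes in $\calX^n$, where
\[
\Lambda=\log\binom{m+K^\ell-1}{m},\qquad \log(n+1)\le\Lambda\le K^\ell\log(n+1).
\]
We use the standard estimates \cite{CK11}: if the joint alphabet of the blocks
has size $A$, there are at most $(n+1)^A$ types, and a (conditional) type class
with empirical (conditional) entropy $\hat H$ has between
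$(n+1)^{-A}2^{m\hat H}$ and $2^{m\hat H}$ elements.

\emph{Specifications.} The \emph{count matrix} $V(\bx,\by)$ has entries
$|\{t:x_t=a,\ y_t=b\}|$. A \emph{general specification} with $r$ stages is a list
$\calV_1,\dots,\calV_r$ of sets of count matrices. A tuple
$(\bxh_1,\dots,\bxh_r)$ \emph{serves} $\bx$ if $V(\bx,\bxh_k)\in\calV_k$ for all
$k$. These are the constraints allowed in \cite{M26}. The specification is
\emph{additive} if each constraint has the form
$d_k(\bx,\bxh_k):=\ip{V(\bx,\bxh_k)}{d_k}\le nD_k$, with $d_k$ a real $K\times J$
matrix. Negative entries are harmless, since a constant can be added to both
$d_k$ and $D_k$. For a matrix $d$ with columns $d_b$ and a vector
$u\in\mathbb R_{\ge0}^K$, put
\[
g_d(u)=\min_b\ip u{d_b}.
\]

\emph{The benchmark.} A \emph{$k$-prefix} of a set $\calC$ of $r$-tuples is the
list of the first $k$ components of one of its members. Given a specification,
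$\calR_\ell(\bx)$ is the set of vectors $R=(R_1,\dots,R_r)$ for which some
$\calC$ has at most $2^{R_k}$ distinct $k$-prefixes for each $k$, and contains a
serving tuple for every member of $\calT_\ell(\bx)$. Thus $R_k$ is a cumulative
length, in bits, of a code designed with knowledge of the type and the
specification.

\emph{Universal decoders.} A \emph{decoder} is a rooted tree. The edges leaving
each node are labeled by a prefix-free set of binary strings, and each node
other than the root carries a sequence in $\Xh^n$. A path from the root
\emph{serves} $\bx$ if its sequences do, and $L_k$ is the total length of its
first $k$ labels. Kraft's inequality gives $\sum2^{-L_k}\le1$ over the paths of
depth $k$.

A decoder has \emph{slack at most $\Delta$ at $(r,\ell)$}, for a class of
specifications, if the following holds. For every $\bx$, every specification in
the class with at most $r$ stages, and every $R\in\calR_\ell(\bx)$, some path
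serves $\bx$ and satisfies
\[
L_k\le R_k+\Delta\qquad\text{for all }k.
\]
We write $\Dgen(n,r,\ell)$ and $\Dadd(n,r,\ell)$ for the infimum of the slack
over all decoders, for the two classes.

Given its length budgets, the encoder can list the finitely many paths within
them and take the first that meets the distortion constraints. This search is
type-free in the sense of \cite{M26}, as it tests no joint typicality. We make
no claim about its running time.

\subsection{A general covering tool}

The following is Ahlswede's permutation covering argument \cite{A80}. Put
$\nu=1+n\ln K$.

\begin{lemma}[Covering by permutations]\label{lem:perm}
If $\calC$ has at most $2^{R_k}$ $k$-prefixes for each $k$ and serves at least a
fraction $\alpha>0$ of $\calT_\ell(\bx)$, then
$R+\log(\nu/\alpha)\in\calR_\ell(\bx)$.
\end{lemma}
\begin{proof}
Take the union of the images of $\calC$ under
$s=\lfloor\alpha^{-1}n\ln K\rfloor+1\le\nu/\alpha$ independent uniform block
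permutations. A common permutation preserves count matrices, so each image
serves a given member of the class with probability at least $\alpha$. The
expected number of unserved members is at most $K^ne^{-\alpha s}<1$.
\end{proof}

\section{Covering type classes}\label{sec:types}

\subsection{Comparison with the joint-type region}

Let $(\bxh_1,\dots,\bxh_r)$ serve $\bx$, and let $W$ be the joint block type of
these $r+1$ sequences. Let $\calT^{(k)}$ be the set of source sequences that have
the same joint block type with $(\bxh_1,\dots,\bxh_k)$ as $\bx$ does. Put
$nR_k^*(W)=\log(|\calT^{(0)}|/|\calT^{(k)}|)$. By the double counting in
\cite[Section~3.1]{M26}, for $r=2$ these are the corners of the quadrants whose
union is the region of that paper.

\begin{proposition}\label{prop:types}
The vector $(nR_k^*(W)+k\log\nu)_{k\le r}$ belongs to $\calR_\ell(\bx)$.
\end{proposition}
\begin{proof}
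The block permutations fixing $\bxh_1,\dots,\bxh_{k-1}$ act transitively on
$\calT^{(k-1)}$. As in Lemma~\ref{lem:perm}, at most
$\nu|\calT^{(k-1)}|/|\calT^{(k)}|$ images of $\calT^{(k)}$ under this group cover
$\calT^{(k-1)}$. Use the corresponding images of $\bxh_k$ as the continuations
of the prefix. Repeating this for every prefix and for $k=1,\dots,r$ gives the
required set.
\end{proof}

\subsection{Converse}

The converse of \cite{M26} takes a union over joint block types, which are too
numerous when $r$ grows. A union over length vectors is enough.

\begin{theorem}[Converse for up to $n$ stages]\label{thm:conv}
Let $r\le n$, and let $\phi_1,\dots,\phi_r:\calX^n\to\{0,1\}^*$ be arbitrary
encoders, with no prefix condition. Let the $k$th reconstruction be a function
of $(\phi_1(\bx),\dots,\phi_k(\bx))$, and put
$L_k(\bx)=\sum_{j\le k}|\phi_j(\bx)|$. Suppose this code meets a general
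specification on a block type class $\calT$. Then, for every $t>0$, all but at
most a fraction $2^{-t}$ of the $\bx\in\calT$ satisfy
\[
(L_1(\bx),\dots,L_r(\bx))+t+Cr\log(2n/r)\in\calR_\ell(\bx).
\]
\end{theorem}
\begin{proof}
Put $b=\lceil n\log K\rceil$ and $\bar L_k=\min(L_k,b)$. The nondecreasing vector
$\bar L$ takes at most $B=\binom{b+r}r$ values. On one of its level sets the
outputs have at most $2^{\bar L_k}$ $k$-prefixes: if $\bar L_k<b$, the lengths
of the first $k$ strings are fixed, and otherwise we use $K^n\le2^b$. The level
sets of relative size below $2^{-t}/B$ together occupy at most a fraction
$2^{-t}$ of $\calT$. Apply Lemma~\ref{lem:perm} to each of the others, and note
that $\log(\nu B)=O(r\log(2n/r))$.
\end{proof}

A decoder of slack $\Delta$ is therefore within $\Delta+t+O(r\log(2n/r))$ bits of
any competing code, at all stages, on all but a fraction $2^{-t}$ of each class.

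\subsection{Achievability}

\begin{theorem}[Covering decoder]\label{thm:cov}
There is a decoder $\Psi_{\rm cov}$, depending only on $n,K,J$, whose slack for
general specifications is at most $\Lambda+O(r\log n)$ at every $(r,\ell)$.
\end{theorem}
\begin{proof}
Let $\calC$ witness $R\in\calR_\ell(\bx)$, and assign a serving tuple to each
member of the class. A fraction at least $(n+1)^{-qr}$ of the class then shares
the same count matrices $V_k\in\calV_k$, $k\le r$. Lemma~\ref{lem:perm} gives a
covering of the whole class for the specification $\{V_1\},\dots,\{V_r\}$. After
unused tuples are discarded, it has at most $2^{b_k}$ $k$-prefixes, for integers
$b_1\le\dots\le b_r\le\lceil n\log K\rceil$ with $b_k\le R_k+O(r\log n)$.

The first stage begins with a header of $\Lambda+O(r\log n)$ bits giving $\ell$,
$r$, the class, the $V_k$ and the $b_k$. Both ends take the first covering with
these parameters in a fixed enumeration, and form its tree of prefixes.

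It remains to bound the degrees in this tree. For $k=r,r-1,\dots,2$, replace each
node at depth $k-1$ that has $s$ children by $\lceil s2^{b_{k-1}-b_k}\rceil$
copies. Divide the children among the copies, at most $2^{b_k-b_{k-1}}$ to each.
By downward induction, depth $k$ ends with at most $(r-k+1)2^{b_k}$ nodes. A
path is therefore described by $b_1+\lceil\log r\rceil$ bits at the first stage
and $b_k-b_{k-1}$ bits at stage $k\ge2$.
\end{proof}

\section{From coverings to Lempel--Ziv complexity}\label{sec:lz}

\subsection{The LZ tree}

We fix a concrete version of the conditional LZ78 code \cite{Z85,UK03}. Let
$\by\in\Xh^n$, and let $\bw$ be a length-$n$ sequence over $\Xh^{k-1}$ known to
the decoder. For $k=1$, $\bw$ is constant. Parse the sequence of pairs
$(w_t,y_t)$ incrementally: each phrase is the shortest string that is not an
earlier phrase, except that the last phrase may be incomplete.

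For each phrase, send its length $l$ with at most $2\log l+1$ bits. This reveals
the $\bw$-part of the phrase. The phrase without its last symbol is an earlier,
possibly empty, phrase. Send its fixed-length index among the earlier phrases
with the appropriate $\bw$-part, and then send the last letter of the
$\by$-part. Call the total length $LZ(\by|\bw)$. Given $\bw$, the code is
prefix-free. Hence the law $U(\by|\bw)\propto2^{-LZ(\by|\bw)}$ satisfies
$U(\by|\bw)\ge2^{-LZ(\by|\bw)}$.

The next lemma is a form of Ziv's inequality (see \cite{PWZ92,M23}). We include
the usual proof because we need the dependence on $k$ and $\ell$.

\begin{lemma}[Ziv's inequality]\label{lem:ziv}
If $\hat H$ is the empirical conditional entropy of the $\ell$-blocks of $\by$
given those of $\bw$, then $LZ(\by|\bw)\le m\hat H+\zeta_k$, where
$\zeta_k=Cnk(k+\ell+\log\log n)/\log n$.
\end{lemma}
\begin{proof}
Let there be $P$ complete phrases, of which $P_s$ have $\bw$-part $s$, and put
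$P_\emptyset=1$. At most $2\sqrt n$ phrases have length at most
$\log n/(2k\log J)$, so $P=O(nk/\log n)$. Let $s^-$ be $s$ without its last
symbol. Summing over the nonempty $s$ that occur, Jensen's inequality gives
\[
\sum_sP_s\log\frac{P_{s^-}}{P_s}\le P\log\frac{\sum_sP_{s^-}}P
\le P\log\frac{J^{k-1}(P+1)}P=O(kP).
\]
The lengths cost $O(P\log(2n/P))$ bits, by concavity. Hence
\[
LZ(\by|\bw)\le\sum_sP_s\log P_s+O\big(kP+P\log(2n/P)+\log n\big).
\]
Let $Q$ be the conditional block type of $\by$ given $\bw$. Give a phrase a
weight equal to the product of $Q$ over the blocks wholly inside it, times $1/J$
for each of its fewer than $2\ell$ other letters. For a fixed $\bw$-part and a
fixed starting position modulo $\ell$, the weights of all possible $\by$-parts
sum to one. So the $P_s$ distinct phrases with $\bw$-part $s$ have total weight
at most $\ell$. By the inequality of arithmetic and geometric means,
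\[
\sum_sP_s\log(P_s/\ell)\le-\sum_{\rm phrases}\log({\rm weight})
\le m\hat H+2\ell P\log J.
\]
Combining the last two displays with the bound on $P$ proves the lemma.
\end{proof}

The \emph{LZ tree} $\Psi_{\rm LZ}$ is the multistage ensemble proposed in
\cite[Section~5]{M26}. A node whose path carries
$\bw=(\bxh_1,\dots,\bxh_{k-1})$ has children $i=1,2,\dots$, with sequences drawn
independently from $U(\cdot|\bw)$. Edge $i$ is labeled by the Elias code of $i$,
which has at most $\log i+2\log(1+\log i)+1$ bits.

\begin{theorem}[The LZ tree with few stages]\label{thm:lz}
With probability tending to one, $\Psi_{\rm LZ}$ has slack
$O\big(nr^2(r+\ell+\log\log n)/\log n\big)$ for general specifications,
simultaneously at all $(r,\ell)$ with $r\ell\le\log n/(2\log q)$.
\end{theorem}
\begin{proof}
Put $\tau=\sqrt n\log(n+1)$. Since $(KJ^r)^\ell\le\sqrt n$, all the type
estimates below hold with factors at most $2^\tau$.

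Let $\calC$ witness $R\in\calR_\ell(\bx)$. A fraction at least $2^{-\tau}$ of
the class is served with one and the same joint block type $W$. Let
$(X,Y_1,\dots,Y_r)$ have law $W$, and write $Y^k=(Y_1,\dots,Y_k)$. Counting these
source sequences by the $k$-prefixes of their tuples gives
$2^{mH(X)-2\tau}\le2^{R_k+mH(X|Y^k)}$, that is,
\begin{equation}\label{eq:info}
mI(X;Y^k)\le R_k+2\tau.
\end{equation}
Descend the tree, always taking the first child that keeps the joint block type
with $\bx$ equal to the corresponding marginal of $W$. At depth $k$, at least
$2^{mH(Y_k|X,Y^{k-1})-\tau}$ sequences qualify. By Lemma~\ref{lem:ziv}, each
child qualifies with probability at least
\[
p_k=2^{-mI(X;Y_k|Y^{k-1})-\tau-\zeta_k}.
\]
The chosen index thus exceeds $\lceil kn^2/p_k\rceil$ with probability at most
$e^{-kn^2}$. The descent to depth $k$ depends only on $\ell$, $\bx$ and the
marginal of $W$, for which there are at most $nK^nJ^{nk}$ choices. Since
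$\sum_{k\ge1}nK^nJ^{nk}e^{-kn^2}\to0$, with probability tending to one no index
in any such descent is that large. Then
$L_k\le mI(X;Y^k)+k(\tau+\zeta_k+O(\log n))$, and (\ref{eq:info}) finishes the
proof.
\end{proof}

\subsection{Why many stages require a new device}

\begin{proposition}[Failure of the LZ tree]\label{prop:fail}
For a suitable $C$, if $r\ge C\log n$, then with probability tending to one the
slack of $\Psi_{\rm LZ}$ for additive specifications is at least $n$, for every
$\ell$.
\end{proposition}
\begin{proof}
Call two letters of each alphabet $0$ and $1$. Let $\bx$ consist of the first
$n$ letters of $0,1,00,01,10,11,000,\dots$, and require zero Hamming distortion
at every stage. Then $(n,\dots,n)\in\calR_\ell(\bx)$.

Take $\bw=(\bx,\dots,\bx)$, with at least one copy, and $\by=\bx$. The
$P=\Theta(n/\log n)$ complete phrases are the listed words. At least $P/2-1$ of
them are neither a proper prefix of another complete phrase nor equal to the
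incomplete phrase. Flipping the last letter of $\by$ in any subset of these
changes neither the phrase boundaries nor the codelength. So
$U(\bx|\bw)\le2^{1-P/2}$. At most $2^{2n}$ paths have $L_r\le2n$, and each serves
$\bx$ with probability at most $2^{-(r-1)(P/2-1)}$. The product tends to zero
when $C$ is large.
\end{proof}

\subsection{Pointers to earlier reconstructions}

We need the polytope approximation bound of Dudley \cite{D74} and of Bronshtein
and Ivanov \cite{BI75}, in the subset form used for coresets \cite{C06}.

\begin{lemma}\label{lem:kernel}
Let $2\le p\le q$ and $0<\eta<1$. Every nonempty finite $A\subset\mathbb R^p$ of
diameter at most $\sqrt q$ has a subset $A'$ of size $O(\eta^{-(p-1)/2})$ such
that $\min_{a\in A'}\ip ae\le\min_{a\in A}\ip ae+\eta\|e\|$ for all $e$.
\end{lemma}
\begin{proof}
For each unit vector $e$ choose a minimizer $a(e)\in A$. The point
$s(e)=a(e)-e$ lies on the boundary of the unit neighborhood of the convex hull
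of $A$. By nearest-point projection, this boundary is a $1$-Lipschitz image of a
sphere of bounded radius. Hence $O(\eta^{-(p-1)/2})$ of the points $s(e')$ form a
$\sqrt\eta$-net for all the $s(e)$. Keep the corresponding $a(e')$, and note that
\[
\ip{a(e')-a(e)}e\le\ip{a(e')-a(e)}{e-e'}\le\tfrac12\|s(e')-s(e)\|^2.\qedhere
\]
\end{proof}

The next lemma selects the stages to be transmitted. Its approximations are
multiplicative, which is why no bound on the distortion matrices is needed. Let
$\eta_0=\eta_0(K,J)>0$ be sufficiently small, and let
\begin{equation}\label{eq:eta}
n^{-1/(q+4)}\le\eta\le\eta_0,\qquad N=\lfloor\eta^{-q-1}\rfloor,\qquad p=K(J-1).
\end{equation}

\begin{lemma}[Few stages suffice]\label{lem:sparse}
Let $V_1,\dots,V_r$ be count matrices with the same row sums. There are a set
$I\subseteq[r]$ with $|I|\le N$, and sets $I_k\subseteq I\cap[k]$ that change with
$k$ only at $k\in I$, such that
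\[
|I_k|=O\big(\eta^{-(p-1)/2}\log^q(1/\eta)\big)
\]
and the following holds. Whenever $V(\bx,\by_i)=V_i$ for all $i\in I$, there is
a set $F\subseteq[n]$ with $|F|\le5\eta n$ for which the count matrices $V_i'$ of
$(\bx,\by_i)$ outside $F$ satisfy:
\begin{enumerate}
\item[(a)] for each $k$, some $i\in I\cap[k]$ has $V_i'\le V_k$;
\item[(b)] for each $k$ and each matrix $e\ge0$, some $i\in I_k$ has
$\ip{V_i'}e\le\ip{V_k}e$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the set $I$.} Put $\gamma=\eta^{q+3}$, so that $\gamma n\ge1/\eta$.
Let $Z_k$ be $V_k$ with its entries below $\gamma n$ replaced by zero. Put two
such matrices in the same \emph{cell} if each pair of corresponding entries is
zero or lies in a common interval
$[\gamma n(1+\eta)^j,\gamma n(1+\eta)^{j+1})$, $j=0,1,\dots$. There are at most
$(C\eta^{-1}\log(1/\eta))^q\le N$ cells. Let $I$ consist of the first index in
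each occupied cell. For every $k$, some $j\in I\cap[k]$ then satisfies
\begin{equation}\label{eq:cell}
Z_j\le(1+\eta)Z_k\le(1+\eta)V_k.
\end{equation}

\emph{Step 2: the sets $I_k$.} Define \emph{boxes} in the same way as cells, with
ratio $2$ in place of $1+\eta$. There are $O(\log^q(1/\eta))$ boxes. Within a
box, delete the zero coordinates and rescale each of the others to $[1,2)$. The
resulting points are linear images of matrices with fixed row sums, so they lie
in an affine space of dimension at most $p$. Apply Lemma~\ref{lem:kernel} to the
points of each box with indices in $I\cap[k]$, and let $I_k$ collect the selected
indices. A rescaled point $z$ satisfies $\|e\|\le\ip ze$ for all $e\ge0$, so the
additive error in that lemma is also a relative error. Thus, for $j\in I\cap[k]$
and $e\ge0$, some $i\in I_k$ satisfies
\begin{equation}\label{eq:box}
\ip{Z_i}e\le(1+\eta)\ip{Z_j}e.
\end{equation}

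\emph{Step 3: the set $F$.} Let $F_0$ contain each position independently with
probability $4\eta$. Consider the at most $qN$ sets
$S=\{t:x_t=a,\ y_{i,t}=b\}$, $i\in I$. Form $F$ by adding to $F_0$ every $S$ for
which $|S|<\gamma n$ or $|S\cap F_0|<2\eta|S|$. By Chernoff's bound, the second
event has probability at most $e^{-\eta|S|/2}$, and
$|S|e^{-\eta|S|/2}\le1/\eta\le\gamma n$. So
$\E|F|\le4\eta n+qN\gamma n\le5\eta n$. Fix an outcome with $|F|\le5\eta n$. By
construction,
\[
V_i'\le(1-2\eta)Z_i\le(1+\eta)^{-2}Z_i .
\]
Now (a) follows from (\ref{eq:cell}), and (b) from (\ref{eq:cell}) and
(\ref{eq:box}).
\end{proof}

From any decoder $\Psi$ we build a decoder $\Psi^+$ \emph{with pointers}. It
first reads a mode bit (general or additive), the size of a set $F\subseteq[n]$,
the set itself, and the source letters $\bx_F$ on $F$. It then repeats the
following \emph{step}.
\begin{enumerate}
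\item Read a flag bit. If it is $1$, read the next edge label of $\Psi$ and store
the sequence reached. Then read one bit per stored sequence, marking those that
are now \emph{active}.
\item Read the fixed-length index of a sequence $\by$ among the active ones.
\item Output $\by$ outside $F$. In general mode, read a count matrix and fill $F$
with the first string having that count matrix with $\bx_F$. In additive mode,
read a map $\beta:\calX\to\Xh$ and output $\beta(x_t)$ for $t\in F$.
\end{enumerate}
A stage is one step, except in additive mode with $K=2$. There a stage consists
of $J-1$ steps, after which the decoder reads a map $\Xh^{J-1}\to\Xh$ and applies
it to their outputs letter by letter. Note that $\Psi^+$ does not depend on $r$,
$\ell$ or $\eta$.

\begin{theorem}[From few stages to many]\label{thm:pointer}
Assume (\ref{eq:eta}) and $r\le n$, and put
$\Gamma=\eta n\log(1/\eta)+N^2+N\log n$. If $\Psi$ has slack at most $\Delta_0$
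at $(N,\ell)$ for general specifications, then the slack of $\Psi^+$ at
$(r,\ell)$ is at most
\begin{align*}
&\Delta_0+O(\Gamma+r\log n)&&\text{for general specifications,}\\
&\Delta_0+\frac\kappa2\,r\log\frac1\eta+O\Big(\Gamma+r\log\log\frac1\eta\Big)
&&\text{for additive specifications,}
\end{align*}
with $\kappa$ as in (\ref{eq:kappa}).
\end{theorem}
\begin{proof}
\emph{Step 1: the stored sequences.} Let $\calC$ witness $R\in\calR_\ell(\bx)$.
We may take $2^{R_k}$ to be the actual number of $k$-prefixes, so that $R$ is
nondecreasing. Assign a serving tuple to each member of $\calT_\ell(\bx)$, and
apply Lemma~\ref{lem:sparse} to its count matrices. The data
$(I,(V_i)_{i\in I})$ take $2^{O(N\log n)}$ values. Choose a member $\bx^\circ$
having the most frequent value. From now on $V_k$, $I$ and $I_k$ are those of
$\bx^\circ$. Then $V_k\in\calV_k$, and the row sums of $V_k$ are the letter
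counts of $\bx$.

Delete from the tuples of $\calC$ the components outside $I$. By
Lemma~\ref{lem:perm}, the vector $(R_i)_{i\in I}+O(N\log n)$ lies in the region
of the specification $(\{V_i\})_{i\in I}$. So $\Psi$ has a path carrying
sequences $\by_i$, $i\in I$, with $V(\bx,\by_i)=V_i$, whose length up to $\by_i$
is at most $R_i+\Delta_0+O(N\log n)$.

Take $F$ from Lemma~\ref{lem:sparse}, and advance along this path exactly at the
stages in $I$. Describing $F$ and $\bx_F$ takes $O(\eta n\log(1/\eta))$ bits. The
flags and marks take at most $r+N^2$ bits. Up to stage $k$, everything except
items 2 and 3 of the steps therefore takes at most $R_k+\Delta_0+r+O(\Gamma)$
bits.

\emph{Step 2: general mode.} Mark all stored sequences active. At stage $k$,
point to the index $i$ given by (a). The matrix $V_k-V_i'$ has nonnegative
integer entries, and its row sums are the letter counts of $\bx_F$. Sending it
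gives an output with count matrix exactly $V_k$. This costs $O(\log n)$ bits per
stage.

\emph{Step 3: additive mode, $K\ge3$.} Let the active set at stage $k$ be $I_k$.
Let $\beta(a)$ minimize $d_k(a,\cdot)$, and put
$e(a,b)=d_k(a,b)-d_k(a,\beta(a))\ge0$. Point to the index $i$ given by (b). The
$e$-distortion of the output is $\ip{V_i'}e\le\ip{V_k}e$. Since $d_k-e$ depends
only on the source letter, the $d_k$-distortion is at most
$\ip{V_k}{d_k}\le nD_k$. The pointer and $\beta$ cost
$\frac{p-1}2\log(1/\eta)+O(\log\log(1/\eta))$ bits, and $p-1=\kappa$.

\emph{Step 4: additive mode, $K=2$.} On probability vectors, $g_{d_k}$ is a
concave piecewise linear function of one variable with at most $J-1$ kinks.
Hence $g_{d_k}=\sum_{j=1}^{J-1}g_{d_{kj}}$ for some two-column matrices $d_{kj}$.
For a sequence $\bz$ over any alphabet, the least $d$-distortion of a
letter-by-letter function of $\bz$ is the sum of $g_d$ over the columns of
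$V(\bx,\bz)$. This least distortion for $d_k$ is therefore the sum of those for
the $d_{kj}$. Two consequences follow.
\begin{itemize}
\item If $\bxh_k$ meets constraint $k$, it has $J-1$ binary letter-by-letter
images whose $d_{kj}$-distortions sum to at most $nD_k$.
\item Any $J-1$ binary sequences whose $d_{kj}$-distortions sum to at most $nD_k$
have a letter-by-letter function that meets constraint $k$.
\end{itemize}
The maps in the first statement are the same, at all stages, for a fraction
$2^{-O(r)}$ of the class. Apply those maps to $\calC$. Run Steps 1 and 3 on this
part of the class, with $(J-1)r$ binary reconstructions and hence with $p=2$.
Lemma~\ref{lem:perm} costs $O(r)$ more bits. The output of each step has
$d_{kj}$-distortion at most that obtained for $\bx^\circ$, so the second
statement applies. Each of the $J-1=\kappa$ steps of a stage costs
$\frac12\log(1/\eta)+O(\log\log(1/\eta))$ bits.
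\end{proof}

\subsection{The LZ tree with pointers matches the converse}

From here on, write $\rho=n/r$.

\begin{theorem}\label{thm:lzp}
With probability tending to one, $\Psi_{\rm LZ}^+$ has the following properties.
\begin{enumerate}
\item[(i)] Let $\ell=o(\log n)$. The slack is $o(n)$ for additive specifications
if $r=o(n)$, and for general specifications if $r=o(n/\log n)$.
\item[(ii)] Let $\ell\le\sqrt{\log n}$ and $C\le\rho\le(\log n)^c$, for suitable
$c$ and $C$. The slack for additive specifications is at most
$\frac\kappa2r\log\rho+O(r\log\log\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the event of Theorem~\ref{thm:lz}. For (i), fix $\eta$. Then $N$ is fixed
and $\Delta_0=o(n)$, so Theorem~\ref{thm:pointer} bounds the slack by
$o(n)+O(\eta n\log(1/\eta))$. The decoder does not depend on $\eta$, and we may
let $\eta\to0$.

For (ii), take $\eta=1/(\rho\log\rho)$ and $c=1/(16(q+1))$. Then
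$N\le(\log n)^{1/8}$, so $\Delta_0=O(n(\log n)^{-1/4})=O(r)$. Also
$\Gamma=O(r)$, and Theorem~\ref{thm:pointer} gives the claim.
\end{proof}

\section{The price of universality for $r$ stages}\label{sec:price}

The next two propositions are proved in Appendices~\ref{app:order} and
\ref{app:sharp}. Since $\calT_\ell(\bx)\subseteq\calT_1(\bx)$, we have
$\calR_1(\bx)\subseteq\calR_\ell(\bx)$, so it suffices to prove them for $\ell=1$.

\begin{proposition}[Order of the loss]\label{prop:order}
There are $c,C$ such that $\Dadd(n,r,\ell)\ge cr\log\rho$ whenever $r\ge C$ and
$\rho\ge C$.
\end{proposition}

\begin{proposition}[Leading constant]\label{prop:sharp}
There are $c,C$ such that
$\Dadd(n,r,\ell)\ge\frac\kappa2r\log\rho-O(r\log\log\rho)$ whenever
$C\le\rho\le n^c$.
\end{proposition}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $K,J\ge2$. Let $n$ be sufficiently large, let $\ell$ divide $n$, and let
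$\log_JK\le r\le n$. Then
\[
\Dgen(n,r,\ell)=\Theta(\Lambda+r\log n),\qquad
\Dadd(n,r,\ell)=\Theta\Big(\Lambda+r\log\frac{2n}r\Big).
\]
Moreover, there are $c_0,C_0>0$ such that, for $n^{1-c_0}\le r\le n/C_0$,
\[
\Dadd(n,r,\ell)=\frac\kappa2\,r\log\frac nr+O\Big(r\log\log\frac nr+\Lambda\Big),
\]
with $\kappa$ as in (\ref{eq:kappa}). All constants depend only on $K$ and $J$.
One decoder, depending only on $n,K,J$, attains all the upper bounds.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let a first bit select $\Psi_{\rm cov}$ or
$\Psi_{\rm cov}^+$. Theorem~\ref{thm:cov} gives the bound on $\Dgen$. It also
gives the bound on $\Dadd$ when $\rho>n^{c_0}$, since then $\log n=O(\log\rho)$.

For $C_0\le\rho\le n^{c_0}$, apply Theorem~\ref{thm:pointer} with
$\eta=1/(\rho\log\rho)$ and $\Delta_0=\Lambda+O(N\log n)$. If $c_0$ is small and
$C_0$ is large, then (\ref{eq:eta}) holds, $N\le n^{1/4}$ and $r\ge\sqrt n$. So
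$\Gamma=O(r)$, and the slack is at most
$\Lambda+\frac\kappa2r\log\rho+O(r\log\log\rho)$. For $\rho<C_0$, the choice
$\eta=\eta_0$ gives $\Lambda+O(n)=\Lambda+O(r)$.

\emph{Lower bounds.} Let a decoder have slack at most $\Delta$. Since $J^r\ge K$,
the source letters can be written with $r$ digits in base $J$. Require stage $k$
to reproduce the $k$th digit of every letter. This specification is additive,
and the vector with all entries $\log|\calT_\ell(\bx)|$ lies in
$\calR_\ell(\bx)$. Distinct sequences need distinct paths. Kraft's inequality
gives $1\ge\sum_{\bx}2^{-\Delta}/|\calT_\ell(\bx)|=2^{\Lambda-\Delta}$, so
$\Dgen\ge\Dadd\ge\Lambda$.

Next, prescribe at each stage the number of occurrences of one fixed
reproduction letter. These $(n+1)^r$ specifications all have
$0\in\calR_\ell(\bx)$ and need distinct paths, so $\Dgen\ge r\log(n+1)$.
Prescribing a constant sequence at each stage is additive, and gives
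$\Dadd\ge r\log J$ in the same way.

It remains to check that $\Dadd\ge cr\log(2n/r)$. For bounded $r$ this follows
from $\Dadd\ge\Lambda\ge\log(n+1)$. For bounded $\rho$ it follows from
$\Dadd\ge r\log J$. Otherwise it is Proposition~\ref{prop:order}. The sharper
lower bound is Proposition~\ref{prop:sharp}.
\end{proof}

In particular, slack $o(n)$ requires $r=o(n)$ for additive specifications and
$r=o(n/\log n)$ for general ones. The ranges of $r$ in Theorem~\ref{thm:lzp}(i)
therefore cannot be enlarged by any decoder, and the constant in
Theorem~\ref{thm:lzp}(ii) cannot be lowered.

\section{Summary and Conclusion}\label{sec:sum}

For fixed finite alphabets and prefix-free decoders, we found the order of the
worst-case price of universality for $\log_JK\le r\le n$ stages. It is the sum
of a term for the unknown source type and a term for the unknown constraints.
For additive measures, fixed $\ell$ and $n^{1-c_0}\le r=o(n)$, each stage costs
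asymptotically $\frac\kappa2\log(n/r)$ bits. For $\ell=o(\log n)$, the LZ
ensemble of \cite{M26} is asymptotically optimal at every fixed $r$. With
pointers it remains so over the whole range of $r$ in which any universal
decoder is.

We have not determined the leading constant for $r<n^{1-c_0}$. The constant we
did find is relative to the covering region $\calR_\ell(\bx)$; against arbitrary
variable-length codes, Theorem~\ref{thm:conv} adds a term of the same order. Our
encoders search exhaustively, and we do not know whether the optimal slack can
be attained in polynomial time.

\appendix
\numberwithin{equation}{section}

\section{Proof of the lower bound on the order}\label{app:order}

We prove Proposition~\ref{prop:order}. Put
$N=\lfloor\min(r/2,\rho^{1/8})\rfloor$; we may assume $N\ge36$. We use only the
source letters $0$ and $1$. In all our distortion matrices, the reproduction
letters other than $1$ have the same column as $0$, so reconstructions may be
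regarded as binary.

\emph{Step 1: the distortion measures.} For $0\le j\le N$, put
\[
u_j=\frac{N+j}{4N},\qquad \lambda_j(u)=-u\ln u_j-(1-u)\ln(1-u_j).
\]
For $j\ge1$, write $\delta_j(u)=\lambda_j(u)-\lambda_{j-1}(u)=a_j(\theta_j-u)$.
Since all $u_j$ lie in $[\frac14,\frac12]$, we have $1/N\le a_j\le2/N$. Pinsker's
inequality gives $\delta_j(u_{j-1})\ge1/(8N^2)$ and $\delta_j(u_j)\le-1/(8N^2)$.
So $\theta_j$ lies between $u_{j-1}$ and $u_j$, at distance at least $1/(16N)$
from both. Define $d_j(x,y)=y\,\delta_j(x)$.

For $y_1,\dots,y_N\in\{0,1\}$, let $\lambda=\lambda_0+\sum_jy_j\delta_j$. Then
$\lambda(u)\ge\lambda_0(u)+\sum_{j:\theta_j<u}\delta_j(u)$. The right side equals
$\lambda_i(u)$ for some $i$, so it is at least the binary entropy $h(u)$ in nats.
Therefore
$\ln(e^{-\lambda(0)}+e^{-\lambda(1)})=\max_u[h(u)-\lambda(u)]\le0$. Taking the
product over positions, we get, for any binary sequences $\by_1,\dots,\by_N$,
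\begin{equation}\label{eq:subprob}
\sum_{\bx\in\{0,1\}^n}\exp\Big\{-\sum_t\lambda_0(x_t)-\sum_jd_j(\bx,\by_j)\Big\}\le1.
\end{equation}

\emph{Step 2: the specifications and their benchmark.} Let
$\bn=(n_1,\dots,n_N)$, where each $n_j$ is a multiple of $4N$ in
$[n/(4N),n/(2N)]$. There are at least $(n/(32N^2))^N$ choices. Put
$n_0=n-\sum_{j\ge1}n_j$. \emph{Constraint $j$} is
\[
d_j(\bx,\by)\le B_j:=\sum_{i\ge j}n_i\delta_j(u_i).
\]
Stage $j\le N$ carries constraint $j$. Each of the other $r-N$ stages carries an
arbitrary even-numbered constraint. Call this assignment $\sigma$. There are
$\lfloor N/2\rfloor^{r-N}$ assignments.

Divide $[n]$ into segments of lengths $n_0,\dots,n_N$. Let $\calA$ be the set of
sequences with $\lfloor n_ju_j\rfloor$ ones in segment $j$ for each $j$; only
$j=0$ needs rounding. Let $\calT_{\bn}$ be the type class containing $\calA$. The
indicator of segments $j,\dots,N$ meets constraint $j$ with equality for all
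$\bx\in\calA$. The number
\[
E(\bn)=\sum_t\lambda_0(x_t)+\sum_jB_j
\]
is the same for all $\bx\in\calT_{\bn}$. For $\bx\in\calA$, $e^{-E(\bn)}$ is the
probability of $\bx$ when the letters are independent and those of segment $j$
are Bernoulli($u_j$). Stirling's formula gives
$|\calA|e^{-E(\bn)}\ge(Cn)^{-(N+1)/2}$. Apply Lemma~\ref{lem:perm} to the single
tuple of indicators. For every $\sigma$ and $\bx\in\calT_{\bn}$, it gives
$(R,\dots,R)\in\calR_1(\bx)$ with
\begin{equation}\label{eq:benchA}
2^R\le|\calT_{\bn}|\,e^{-E(\bn)}(Cn)^{(N+3)/2}.
\end{equation}

\emph{Step 3: what one path can serve.} Give each pair $(\bn,\bx)$ with
$\bx\in\calT_{\bn}$ the weight $e^{-E(\bn)}$. For fixed $\by_j$ and $s_j\ge0$, we
claim that the pairs satisfying $d_j(\bx,\by_j)+s_j\le B_j$ for all $j$ have
total weight at most
\begin{equation}\label{eq:weight}
(3N)^Ne^{-\sum_js_j}.
\end{equation}
Fix $\bx$, and sum $\prod_je^{-B_j}$ over $n_1$, then over $n_2$, and so on,
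ignoring the condition $\bx\in\calT_{\bn}$. The level $B_j$ depends only on
$n_j,\dots,n_N$, and it moves in steps of at least $4N/(8N^2)=1/(2N)$ as $n_j$
varies. So the $j$th sum is a geometric series, bounded by
$3Ne^{-d_j(\bx,\by_j)-s_j}$. Summing over $\bx$ with (\ref{eq:subprob}) proves
the claim.

Fix a path of depth $r$. By (\ref{eq:weight}), the pairs that it serves under at
least one $\sigma$ weigh at most $(3N)^N$. Suppose it serves a pair under two
assignments. Then one of its sequences $\by$ meets two even constraints
$j'<j''$. Put $j=j'+1$. For every $i$, we have $d_i(\bx,\by)=a_iA(\theta_i)$ and
$B_i=a_iG(\theta_i)$, where
\[
A(\theta)=\sum_ty_t(\theta-x_t),\qquad G(\theta)=\sum_{l=1}^Nn_l\min(0,\theta-u_l).
\]
The function $A$ is affine and is at most $G$ at $\theta_{j'}$ and
$\theta_{j''}$. Each term of $G$ is concave. At $\theta_j$, the term $l=j$ alone
exceeds its chord over $[\theta_{j'},\theta_{j''}]$ by
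\[
n_j\,\frac{(\theta_j-\theta_{j'})(\theta_{j''}-u_j)}{\theta_{j''}-\theta_{j'}}
\ge\frac{n_j}{(16N)^2}.
\]
So $d_j(\bx,\by)\le B_j-n/(1024N^4)$. Apply (\ref{eq:weight}) with $\by$ in place
of the $j$th sequence of the path, and sum over the at most $rN$ choices of
$\by$ and $j$. The pairs served under several assignments weigh at most
$rN(3N)^Ne^{-n/(1024N^4)}$.

Give a triple $(\bn,\sigma,\bx)$ the weight of its pair. The triples served by
one path then weigh at most
\[
(3N)^N\big(1+rN^{r+1}e^{-n/(1024N^4)}\big)\le2(3N)^N,
\]
because $n/N^4\ge r\sqrt\rho$, $rN^{r+1}\le\rho^r$, and $\rho$ is large.

\emph{Step 4: Kraft's inequality.} Let a decoder have slack at most $\Delta$. By
(\ref{eq:benchA}), every triple is served by a path with
$2^{-L_r}e^{-E(\bn)}\ge2^{-\Delta}(Cn)^{-(N+3)/2}/|\calT_{\bn}|$. Summing over
all triples gives
\[
2(3N)^N\ge2^{-\Delta}(Cn)^{-(N+3)/2}\Big(\frac n{32N^2}\Big)^N\lfloor N/2\rfloor^{r-N}.
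\]
Since $N^3\le n^{3/8}$ and $36\le N\le r/2$, for large $n$ this yields
\[
\Delta\ge(r-N)\log\lfloor N/2\rfloor+\Big(\frac N9-2\Big)\log n
\ge\frac r2\log\lfloor N/2\rfloor+\frac N{18}\log n.
\]
If $N=\lfloor\rho^{1/8}\rfloor$, the first term is at least $cr\log\rho$. If
$N=\lfloor r/2\rfloor$, the second term is. \qed

\section{Proof of the lower bound with the sharp constant}\label{app:sharp}

Let $\xi$ be uniformly distributed on the simplex $\Sigma$ of probability vectors
on $\calX$. Let $H(u)$ be entropy in nats, and put
\[
h=\E H(\xi),\qquad G(d)=\E g_d(\xi).
\]
For another random point $\xi'$ of $\Sigma$, put $G'(d)=\E g_d(\xi')$. Both $G$
and $G'$ are positively homogeneous and $1$-Lipschitz.

\begin{lemma}\label{lem:family}
There is a closed ball $\calB$ of positive radius, in a $\kappa$-dimensional
affine space of $K\times J$ matrices, with the following properties.
\begin{enumerate}
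\item[(i)] $c\|e\|^2\le2G(d)-G(d+e)-G(d-e)\le C\|e\|^2$ whenever $d\pm e\in\calB$.
\item[(ii)] If $0<\epsilon\le1$ and $G'(d)\le G(d)+\epsilon\|d\|$ for all
$K\times J$ matrices $d$, then
\[
\E H(\xi')\le h+C\sqrt\epsilon-c\int_{\calB}(G-G')^+,
\]
where the integral is with respect to $\kappa$-dimensional Lebesgue measure.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a function of $u\in\Sigma$ \emph{admissible} if it is a finite sum of
functions of the following kinds:
\begin{itemize}
\item constants;
\item $\int g_d(u)\,\mu({\rm d}d)$, with $\mu$ a positive measure and
$\int\|d\|\,\mu({\rm d}d)<\infty$;
\item $\int_0^1\min(u_a,s)\,\omega(s)\,{\rm d}s$, with $0\le\omega(s)\le1/s$.
\end{itemize}
Under the hypothesis of (ii), a fixed admissible $\Phi$ satisfies
$\E\Phi(\xi')\le\E\Phi(\xi)+O(\sqrt\epsilon)$. This is immediate for the first
two kinds. For the third, $\min(u_a,s)$ is a function $g_d$ with $\|d\|\le C$ and
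takes values in $[0,s]$. So its mean increases by at most
$\min(C\epsilon,s)\le\sqrt{C\epsilon s}$, which is integrable against
${\rm d}s/s$.

On $\calB$ we also have $G'-G\le C\epsilon-(G-G')^+$. Hence (ii) follows once we
show that $H-c\int_{\calB}g_d$ is admissible for some $c>0$. We use the
identities
\begin{equation}\label{eq:mix}
\int_0^1\min(t,s)\frac{{\rm d}s}s=t-t\ln t,\qquad
\int_0^1\min(t,s)\,{\rm d}s=t-\frac{t^2}2\qquad(0\le t\le1).
\end{equation}
They are instances of Schervish's representation by two-action decision problems
\cite{S89}.

\emph{Case $K=2$.} For $0<t_1<\dots<t_{J-1}<1$, define $d$ by
$\ip u{d_b}=t_1+\dots+t_{b-1}+(J-b)u_1$ on $\Sigma$. This is an injective affine
parametrization, and $g_d(u)=\sum_j\min(u_1,t_j)$. Let $\calB$ be a small ball
in this family. There $G=\sum_j(t_j-t_j^2/2)$, which gives (i). Also
$\int_{\calB}g_d(u)=\int_0^1\min(u_1,s)\omega(s)\,{\rm d}s$ with $\omega$ bounded
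and nonnegative. Since $H(u)=-1+\sum_a\int_0^1\min(u_a,s)\,{\rm d}s/s$, the
function $H-c\int_{\calB}g_d$ is admissible for small $c$.

\emph{Case $K\ge3$: the ball.} Let $p_1$ be the center of $\Sigma$. Place
distinct points $p_2,\dots,p_J$ in order on a $60^\circ$ arc of a small circle in
$\Sigma$ centered at $p_1$. Put $d^0_b=\|p_b\|^2\bone-2p_b$, so that the
minimizers of $\ip u{d_b^0}$ correspond to the points $p_b$ nearest to $u$. Call
$b,b'$ \emph{adjacent} if they are exactly the minimizers at some interior point
of $\Sigma$. The midpoint of a radius shows that $1$ is adjacent to each $b\ge2$.
The midpoint of an arc shows that $b$ is adjacent to $b+1$ for $2\le b<J$.

Suppose $e_b-e_{b'}$ is a multiple of $d_b^0-d_{b'}^0$ for every adjacent pair.
The vectors $d_b^0-d_1^0$ and $d_{b+1}^0-d_1^0$ are linearly independent, so the
three multipliers on each triangle $1,b,b+1$ agree. Hence $e$ lies in the
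$(K+1)$-dimensional space spanned by $d^0$ and the matrices with equal columns.
Let $E$ be the orthogonal complement of this space. Its dimension is
$KJ-K-1=\kappa$. Let $\calB$ be a sufficiently small ball about $d^0$ in $d^0+E$.

\emph{Case $K\ge3$: proof of (i).} The second difference of $G$ is the mean of
the nonnegative function $2g_d-g_{d+e}-g_{d-e}$. This function is at most
$2\|e\|$, and it vanishes at $u$ unless two of the numbers $\ip u{d_b}$ are
within $2\|e\|$ of each other. For $d$ near $d^0$, that event has probability
$O(\|e\|)$, since the $p_b$ are distinct. This gives the upper bound.

For the lower bound, fix a unit vector $e\in E$. Some adjacent pair has
$e_b-e_{b'}$ not a multiple of $d_b^0-d_{b'}^0$. The interior points at which
exactly $b,b'$ minimize form a nonempty relatively open part of the section
$\{u\in\Sigma:\ip u{d_b^0-d_{b'}^0}=0\}$, so they span
$(d_b^0-d_{b'}^0)^\perp$. One of them, $u^0$, therefore has
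$\ip{u^0}{e_b-e_{b'}}\ne0$.

Choose a small neighborhood $\mathcal O$ of $u^0$ and a small $\alpha>0$. For
$u\in\mathcal O$, $d$ near $d^0$, $e'$ near $e$ and small $t>0$, we have
$|\ip u{e'_b-e'_{b'}}|\ge2\alpha$, and only columns $b,b'$ can attain the minima.
Thus
\[
2g_d(u)-g_{d+te'}(u)-g_{d-te'}(u)
=\big(t|\ip u{e'_b-e'_{b'}}|-|\ip u{d_b-d_{b'}}|\big)^+.
\]
This is at least $\alpha t$ on the slab
$\{u\in\mathcal O:|\ip u{d_b-d_{b'}}|\le\alpha t\}$. The central hyperplane of
the slab passes close to $u^0$, so the slab has probability at least a constant
times $t$. The second difference is therefore at least a constant times $t^2$,
uniformly in these neighborhoods. Compactness of the unit sphere of $E$ completes
the proof of (i).

\emph{Case $K\ge3$: proof of (ii).} Let $z$ be a standard Gaussian vector in
$\mathbb R^K$, and let $\bar z$ be the average of its coordinates. Put
$T=\ip u{z-\bar z\bone}$. Then $T$ is independent of $\bar z$, $|T|\le\|z\|$, and
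$T+\bar z=\ip uz$. Define
\[
f(t)=-\frac{t^2}2+\frac1{\sqrt K}\,\E|t+\bar z|.
\]
The density of $\bar z$ is at most $\sqrt{K/(2\pi)}$, so $-1\le f''\le0$. Since
$f$ is even,
\[
f(T)=f(0)+\int_0^{\|z\|}\big[\min(0,s-T)+\min(0,s+T)\big](-f''(s))\,{\rm d}s.
\]
As a function of $u\in\Sigma$, each minimum is a $g_d$ with $\|d\|=O(\|z\|)$.
Hence $\E f(T)$ is admissible. Direct computation gives
$\E f(T)=-\frac12\|u\|^2+\frac1{2K}+\sqrt{2/(\pi K)}\,\|u\|$. Together with
(\ref{eq:mix}), this yields
\[
H(u)=\sum_a\int_0^1\min(u_a,s)\Big(\frac1s-1\Big){\rm d}s+\E f(T)-\frac1{2K}
-\sqrt{\frac2{\pi K}}\,\|u\|.
\]
All terms but the last are admissible. The last is a positive multiple of
$\int g_d(u)\,\gamma({\rm d}d)$, where $\gamma$ is the standard Gaussian measure
on $K\times J$ matrices. Indeed, that integral is $\|u\|$ times the expected
minimum of $J$ independent standard Gaussians.

Finally, consider the map $(\alpha,v,d)\mapsto\alpha d+v\bone^{\sf T}$, for
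$\alpha\in[1,2]$, $v\in\mathbb R^K$ with $\|v\|\le1$, and $d\in\calB$. By the
choice of $E$, it is injective, has Jacobian bounded away from zero, and has
bounded image. So the image $\mu$ of Lebesgue measure satisfies $c\mu\le\gamma$
for some $c>0$. Since $g_{\alpha d+v\bone^{\sf T}}(u)=\alpha g_d(u)+\ip uv$, the
integral $\int g_d\,\mu({\rm d}d)$ is a positive multiple of $\int_{\calB}g_d$.
The remainder $\int g_d\,(\gamma-c\mu)({\rm d}d)$ is admissible, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Step 1: the specifications.} Put $\epsilon=\rho^{-2}$ and
$w^2=C_1\rho^{-1}\ln\rho$, where the constant $C_1\ge1$ is chosen in Step~3. We
take $\rho$ large in terms of $C_1$. For a matrix $d$, \emph{constraint $d$} is
\[
d(\bx,\by)\le n\big(G(d)+\epsilon\|d\|\big).
\]
The first $r_0=O(\epsilon^{-q})$ stages carry the constraints from an
$\epsilon$-net of the unit sphere of matrices.

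Let $\calG$ be a maximal $w$-separated subset of the ball concentric with $\calB$
of half its radius. Its size satisfies $M=\Theta(w^{-\kappa})$ and
$M\le\rho^\kappa$. Put $s=\lfloor(r-r_0)/M\rfloor$. The next $sM$ stages, which we
call \emph{late}, carry each constraint from $\calG$ exactly $s$ times, in an
arbitrary order. There are at least $M^{sM}(n+1)^{-M}$ orders.

We assume $\rho\le n^c$, with $c$ so small that $r\ge\sqrt n$ and that $r_0$, $M$
and the number $Q/\epsilon$ of Step~2 are all at most $n^{1/4}$.

\emph{Step 2: the benchmark.} Divide $\Sigma$ into $Q=O(\epsilon^{-K})$ cells of
diameter at most $\epsilon/2$. Let $Y$ be the cell of $\xi$, and let $X$ have
conditional law $\xi$. Then $H(X|Y)\ge h$, and the best function of $Y$ has
expected $d$-distortion at most $G(d)+\epsilon\|d\|/2$.

Round the law of $(X,Y)$ to a type, changing each entry by at most $1/n$. This
changes $H(X|Y)$ by $O(Q\log n/n)$, and each expected distortion by at most
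$KQ\|d\|/n\le\epsilon\|d\|/2$. Let $\calT$ be the type class of the rounded
$X$-marginal. Fix a sequence of cells whose type is the rounded $Y$-marginal. Its
letter-by-letter images meet all the constraints for every $\bx$ in a
conditional type class of size at least $e^{nh-O(Q\log n)}$. By
Lemma~\ref{lem:perm}, for every order and every $\bx\in\calT$ we have
$(R,\dots,R)\in\calR_1(\bx)$ with
\begin{equation}\label{eq:benchB}
2^R\le|\calT|\,e^{-nh+O(r)}.
\end{equation}

\emph{Step 3: what one path can serve.} Fix a path of depth $r_0+sM$, and an
$\bx\in\calT$ that it serves under some order. Call a late stage \emph{ambiguous}
if its sequence meets at least two constraints from $\calG$. Let
$S\subseteq\calG$ be the set of constraints met at ambiguous stages. In an order
under which $\bx$ is served, the constraint at an unambiguous late stage is
forced, and that at an ambiguous stage belongs to $S$. So there are at most
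$s|S|$ ambiguous stages, and $\bx$ is served under at most $M^{s|S|}$ orders.

Group the sequences $\bx$ according to $S$ and, for each $\theta\in S$, the first
ambiguous stage meeting $\theta$ together with its count matrix. There are
$e^{O(M\log n)}=e^{O(r)}$ groups. Fix a group $\calA$, let $(X_1,\dots,X_n)$ be
uniform on it, and let $\xi'$ be the law of $X_t$ at a uniformly random position
$t$. Then
\begin{equation}\label{eq:single}
\ln|\calA|\le n\,\E H(\xi'),\qquad
nG'(d)\le\E\sum_td(X_t,y_t)\quad\text{for all $d$ and all fixed $\by$}.
\end{equation}
The first $r_0$ stages thus give $G'\le G+\epsilon$ on the net. Hence
$G'(d)\le G(d)+3\epsilon\|d\|$ for all $d$.

Let $\theta\in S$, and let $V$ be the count matrix recorded for it. Put
$\varphi(d)=G(d)-\ip Vd/n$. By (\ref{eq:single}), $G-G'\ge\varphi$. We have
$\varphi\ge-C\epsilon$ at $\theta$ and at another point $\theta'\in\calG$. Let
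$\theta^*$ lie on the segment between them, at distance $w/4$ from $\theta$.

By the lower bound in Lemma~\ref{lem:family}(i),
$\varphi+\frac c2\|\cdot\|^2$ is concave on $\calB$. So
$\varphi(\theta^*)\ge\frac{3c}{32}w^2-C\epsilon\ge c'w^2$, for a constant $c'>0$.
By the upper bound in the same statement, at least one of the two values
$\varphi(\theta^*\pm e)$ is at least $c'w^2/2$, for every $e$ parallel to $\calB$
with $\|e\|\le c''w$. Here $c''<1/4$ is a positive constant. These balls of radius
$c''w$ are disjoint for distinct $\theta$. Therefore
\[
\int_{\calB}(G-G')^+=\Omega\big(|S|w^{2+\kappa}\big)=\Omega\big(w^2|S|/M\big).
\]
Lemma~\ref{lem:family}(ii), (\ref{eq:single}) and $n\sqrt\epsilon=r$ now give
\[
\ln|\calA|\le nh+O(r)-c\,nw^2|S|/M,
\]
with $c$ independent of $C_1$. Choose $C_1\ge\kappa/c$. Then
$c\,nw^2\ge r\ln M\ge sM\ln M$, so $|\calA|M^{s|S|}\le e^{nh+O(r)}$. Summing over
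the groups, one path serves at most $e^{nh+O(r)}$ pairs of a sequence and an
order.

\emph{Step 4: counting paths.} A decoder of slack at most $\Delta$ serves every
such pair by a path of length at most $R+\Delta$. By Kraft's inequality there
are at most $2^{R+\Delta}$ of these paths. Hence
\[
2^{R+\Delta}e^{nh+O(r)}\ge|\calT|\,M^{sM}(n+1)^{-M}.
\]
With (\ref{eq:benchB}) and $sM\ge r-r_0-M$, this gives $\Delta\ge r\log M-O(r)$.
Finally,
$\log M=\kappa\log(1/w)+O(1)=\frac\kappa2\log\rho-O(\log\log\rho)$.
\end{proof}

\end{document}
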